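# Bidirectional Inference Counts on Subcubic Strips Simulate Counter Machines Modulo 13

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bidirectional inference count of a binary restricted Boltzmann machine is the number of pairs of conditional maximum-a-posteriori maps that arise from shared weights without ties. Ferudun showed that it obeys linear recurrences on paths and even cycles. We show that such formulas cannot be extended to all periodic graphs of maximum degree three. For every counter machine we construct a periodic strip of connected bipartite graphs $G_n$, of maximum degree three, whose count is congruent modulo 13 to the output of the machine at time $n$. Hence the generating function of some such strip satisfies no algebraic differential equation, and it is undecidable whether 13 divides all the counts of a given strip. We also extend the exact cycle formula to necklaces. For even cycles with $d-2$ leaves at each vertex, the generating function is rational for $d\le3$, algebraic and irrational for $d=4$, and D-finite and transcendental for $d\ge5$.

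## 1 The recurrence problem

Let $G=(V,E)$ be a finite simple graph. Give each vertex a real bias $b_u$ and each edge a real weight $w_{uv}$, shared by its two ends, and put

$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{v\in N(u)}w_{uv}z_v>0\Big\},\qquad z\in\{0,1\}^{N(u)}. \tag{1}$$

We allow only parameters for which none of these sums vanishes. Following Ferudun [4], let $\mathcal B(G)$ count the tuples $(f_u)$ that occur. When $G$ is bipartite, a tuple is the pair of conditional MAP maps of a binary restricted Boltzmann machine. The count for one direction alone is a product over vertices [2].

Ferudun writes $\mathcal B$ on forests as a two-state partition function. For paths and even cycles the results are

$$\mathcal B(P_n)=10\mathcal B(P_{n-1})+6\mathcal B(P_{n-2}),\qquad \mathcal B(C_n)=(5+\sqrt{31})^n+(5-\sqrt{31})^n-2^{n+1}. \tag{2}$$

Cyclic graphs of higher degree are left open there. We ask how far formulas like (2) extend.

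A *gadget* is a finite graph with an ordered list of dangling edges, called *legs*. Legs count toward degrees, and *subcubic* means that all degrees are 1, 2 or 3. A *strip* is given by gadgets $L,H,R$, where $L$ has $m$ outgoing legs, $R$ has $m$ incoming legs, and $H$ has $m$ of each. Its graph $G_n$ is formed by joining $L$, then $n$ copies of $H$, then $R$. A *necklace* consists of copies of a two-legged gadget joined cyclically.

We measure a sequence by its generating function, in the hierarchy

$$\text{rational}\subset\text{algebraic}\subset\text{D-finite}\subset\text{differentially algebraic}.$$

The first and third classes correspond to linear recurrences with constant and polynomial coefficients. The last consists of the series $F$ that satisfy a nonzero polynomial equation in $z,F,F',F'',\dots$.

By (2), a strip of connected bipartite graphs of maximum degree two has a rational generating function. Tutte polynomials satisfy linear recurrences on strips of every degree [1, 11], as do all graph polynomials definable in monadic second-order logic [5]. One might expect the same of $\mathcal B$. Theorem 8 and Corollary 10 show instead that it leaves the whole hierarchy at degree three, the least degree possible. Section 3 gives the exact formula that survives on necklaces.

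The closest earlier result is that of Garrabrant and Pak [7], who simulate two-stack automata modulo 2 by counts of pattern-avoiding permutations. We borrow their strategy of simulating a machine modulo a prime. They encode the machine by choosing what to forbid, whereas $\mathcal B$ counts every realizable tuple and only the graph can be chosen. Theorem 6 overcomes this difficulty. Gadget signatures and changes of basis come from holographic algorithms [13], and matrices of finite order are a familiar tool in modular counting [8]. We claim no novelty for these tools or for Euler integration.

## 2 Exact integration over the weights

Let $\mathcal F_m$ consist of the functions $[0,\infty)^m\to\mathbb Z[1/2]$ that take finitely many values, each on a finite Boolean combination of affine half-spaces. Suppose $f\in\mathcal F_1$ is constant on the open intervals $J_0,\dots,J_r$ into which points $t_1,\dots,t_r$ cut $(0,\infty)$. Define

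$$\int f=-f(0)+2\sum_i f(J_i)-2\sum_i f(t_i). \tag{3}$$

Every integral written without $d\chi$ has this meaning. It equals $-\int_{\mathbb R}f(|w|)\,d\chi$, where $\chi$ is the additive Euler characteristic, with value $(-1)^k$ on an open convex polyhedron of dimension $k$. We use two standard facts [14], [3, Chapter 4]: integrating out a variable maps $\mathcal F_m$ into $\mathcal F_{m-1}$, and Fubini's theorem holds.

Let $h_d(w_1,\dots,w_d)$ be one more than the number of distinct subset sums of its arguments. Then $h_0=2$ and $h_{d+1}(w,0)=h_d(w)$. Brackets denote indicators. For positive arguments, $h_1(a)=3$, $h_2(a,b)=5-[a=b]$, and

$$\begin{aligned}h_3(a,b,c)={}&9-2\big([a=b]+[b=c]+[a=c]\big)\\&-\big([a=b+c]+[b=a+c]+[c=a+b]\big)+2[a=b=c].\end{aligned} \tag{4}$$

Indeed, the possible patterns of coincidences among subset sums are those of $(1,2,4)$, $(1,2,3)$, $(1,1,3)$, $(1,1,2)$ and $(1,1,1)$, with values $9,8,7,6,5$.

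The *signature* $F_\Gamma$ of a gadget $\Gamma$ is obtained from $\prod_u h_{\deg u}(w_e:e\ni u)$ by integrating over the weights of all edges other than legs. It is a function of the leg weights. Joining two legs sets their variables equal and integrates. The definition also makes sense with parallel edges and loops, the weight of a loop being listed twice.

**Lemma 1.** *For a simple gadget, $F_\Gamma(a)$ is the number of tuples (1) obtainable when the legs are extra inputs with the fixed weights $a$. In particular, $F_G=\mathcal B(G)$ for a simple graph without legs.*

*Proof.* The parameters giving one tuple form an open convex polyhedron of dimension $|V|+|E|$, where $E$ excludes the legs. So the set of all allowed parameters has Euler characteristic $(-1)^{|V|+|E|}$ times the count.

Now fix the weights. The bias $b_u$ ranges over $h_{\deg u}$ open intervals, so the fiber has Euler characteristic $(-1)^{|V|}\prod_u h_{\deg u}$. Negating a weight translates the set of subset sums, so this product depends only on the magnitudes of the weights. Fubini's theorem gives the total $(-1)^{|V|+|E|}F_\Gamma(a)$. □

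A kernel $F\in\mathcal F_2$ acts on $\mathcal F_1$ by $(Ff)(a)=\int F(a,b)f(b)\,db$. Testing on point indicators shows that the operator determines the kernel. Gadgets in series multiply, and closing a gadget into a ring gives $\operatorname{tr}F=\int F(a,a)\,da$.

Let $\delta$ and $\eta$ be the indicators of $\{0\}$ and $(0,\infty)$, and let $U$ be their span. We write $(x,y)$ for $x\delta+y\eta$. The form $\langle f,g\rangle=\int fg$ is nondegenerate on $U$:

$$\langle(x,y),(x',y')\rangle=-xx'+2yy'.$$

The space $U^{\otimes m}$ consists of the functions that depend only on which variables vanish. For $x>0$ define

$$D_x(a,b)=-\tfrac12[a>0][b=xa],\qquad Z=-\delta\otimes\delta .$$

Then $(D_xf)(a)=\eta(a)f(xa)$ and $Zf=f(0)\delta$. Thus the identity is $I=Z+D_1$, and

$$D_xD_y=D_{xy},\qquad D_x\delta=0,\qquad D_x\eta=\eta,\qquad \operatorname{tr}D_x=-[x=1]. \tag{5}$$

A kernel in $U^{\otimes2}+\lambda D_1$ acts by a matrix $M$ on $U$ and by the scalar $\lambda$ on $U^\perp$. We write it as $M\oplus\lambda$. A vertex of degree two has kernel

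$$K=h_2=A\oplus2,\qquad A=\begin{pmatrix}-2&6\\-3&12\end{pmatrix}.$$

For $v\in U$ put $K_v(a,b)=\int h_3(a,b,c)v(c)\,dc$, so that $K_{-\delta}=K$. By (4), $K_\eta(a,b)$ is 6 if both arguments vanish, 12 if exactly one does, and $30-10[a=b]$ otherwise. Hence, for $v=(x,y)$,

$$K_v=A_v\oplus(20y-2x),\qquad A_v=\begin{pmatrix}2x-6y&24y-6x\\3x-12y&80y-12x\end{pmatrix},\qquad \det A_v=-2(3x-8y)(x-12y). \tag{6}$$

## 3 Necklaces and the loss of rationality

**Theorem 2.** *Let $\Gamma$ be a simple gadget with two legs, and let $\Gamma^{\circ n}$ be its necklace with $n\ge3$ copies. There are an integer $2\times2$ matrix $A_\Gamma$ and integers $\phi_x\ge0$, indexed by $x\in\mathbb Q_{>0}$ and almost all zero, such that*

$$\mathcal B(\Gamma^{\circ n})=\operatorname{tr}(A_\Gamma^n)-\rho^n-c_n,\qquad \rho=\sum_x\phi_x,\qquad c_n=\sum_{x_1\cdots x_n=1}\phi_{x_1}\cdots\phi_{x_n}. \tag{7}$$

*Each tuple on $\Gamma$ is realizable with leg weights $(1,t)$ for an open interval of $t>0$, possibly empty. The number of tuples whose interval has left endpoint $x$ is $\phi_x/2$.*

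*Proof.* The signature $F=F_\Gamma$ is invariant under scaling both leg weights. By Lemma 1, $F(1,x)$ counts the regions of an affine arrangement. Its normals are fixed, and its constant terms are integer affine functions of $x$. Zaslavsky's formula [15] gives the count as $\sum_S(-1)^{|S|-\operatorname{rank}S}$, summed over subfamilies $S$ with a common point. Each subfamily has a common point either for all $x$ or for at most one $x$, which is rational. So $F(1,x)$ equals a constant $\kappa$ for all but finitely many $x>0$.

Put $\phi_x=2(\kappa-F(1,x))$. The values of $t$ that allow a given tuple form the projection of an open convex set, hence an open interval. For small $\varepsilon>0$ we have $\phi_x/2=F(1,x+\varepsilon)-F(1,x)$, which counts the intervals with left endpoint $x$.

Let $\Phi=\sum_x\phi_xD_x$. Then $F-\Phi\in U^{\otimes2}$, and so $F^n-\Phi^n\in U^{\otimes2}$. The trace of such a kernel is the trace of its action on $U$. Taking $A_\Gamma$ to be the action of $F$ on $U$ gives

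$$\operatorname{tr}F^n-\operatorname{tr}\Phi^n=\operatorname{tr}(A_\Gamma^n)-\rho^n.$$

Finally, $\operatorname{tr}\Phi^n=-c_n$ by (5). □

The support of $\phi$ generates a free abelian group, say of rank $r$. Thus $c_n$ is the constant term of the $n$th power of a Laurent polynomial in $r$ variables. Its generating function is a diagonal of a rational function, and is D-finite by [9].

**Corollary 3.** *For $d\ge2$, let $C_{n,d}$ be the $n$-cycle with $d-2$ leaves attached at each vertex. The series $\sum_{m\ge2}\mathcal B(C_{2m,d})z^m$ is rational for $d\le3$, algebraic and irrational for $d=4$, and D-finite and transcendental for $d\ge5$.*

*Proof.* Here $\Gamma$ is a star with both legs at its center, so $\phi_x=\phi_{1/x}$. By (7), it suffices to classify $\sum_m c_{2m}z^m$. For $d\le3$ the signature is $K$ or $K_{h_1}$. Then $\phi$ is supported at 1 and the series is rational.

Let the central inputs $z_1,z_2$ be the legs, with weights $1,x$. For $1\le k\le d-2$, make the leaves constant and give the center the function $z_2\wedge(z_3\vee\dots\vee z_{k+2})$. Compare the true inputs with supports $\{2,j\}$ to the false inputs with supports $\{1,2\}$ and $\{1,3,\dots,k+2\}$. This gives

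$$w_3,\dots,w_{k+2}>1,\qquad x>1+w_4+\dots+w_{k+2}\ge k.$$

Conversely, every $x>k$ is possible, with these $k$ weights slightly above 1 and the remaining leaf weights zero. Hence $\phi_1,\dots,\phi_{d-2}>0$. In particular, $r\ge1$ for $d=4$ and $r\ge2$ for $d\ge5$.

For $d\ge4$, the walk on $\mathbb Z^r$ with step law $\phi/\rho$ is symmetric, generates the lattice, and can stand still. The local limit theorem [12, Section 7] gives

$$c_n\sim(2\pi n)^{-r/2}(\det\Sigma)^{-1/2}\rho^n,$$

where the covariance matrix $\Sigma$ is rational. This excludes a rational series. If an algebraic series with rational coefficients has coefficients asymptotic to $C\beta^m m^{-r/2}$ with $r\ge1$, then $r$ is odd and $C\sqrt\pi$ is algebraic [6, Theorem D]. Since $\pi$ is transcendental, our series is transcendental whenever $r\ge2$.

It remains to prove algebraicity for $d=4$. Since $h_1=3-\delta$, the value $F(1,x)$ equals $9\iint h_4(1,x,s,t)\,ds\,dt$ plus terms that depend only on whether $x=1$. As in Lemma 1, this integral counts the regions of the planes $b+w_3z_3+w_4z_4+z_1+xz_2=0$ in $(b,w_3,w_4)$-space.

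A minimal dependence among the normals $(1,z_3,z_4)$ has coefficients $(1,-1)$ or $(1,-1,-1,1)$. So whether a subfamily has a common point is decided by equations $\alpha+\beta x=0$ with integers $|\alpha|,|\beta|\le2$. Thus $\phi$ is supported on $\{\frac12,1,2\}$, and

$$\sum_{n\ge0}c_nz^n=\big((1-\phi_1z)^2-4\phi_2^2z^2\big)^{-1/2}.$$

The even part of this series is algebraic as well. □

## 4 Linear combinations of gadgets modulo 13

In Sections 4 and 5, the values of all signatures are reduced modulo 13. The weights remain real. Call a function *attainable* if it is the signature of a subcubic gadget, with loops and parallel edges allowed for now. Attainable functions are closed under tensor products, permuting variables and joining legs. We will show that they are also closed under linear combinations.

The prime 13 is useful because the characteristic polynomial $t^2-10t-6$ of the path recurrence is primitive modulo 13.

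**Lemma 4.**

1. *$K^{168}=I$, and every nonzero $v\in U$ is the signature of a path with a leg at one end.*
2. *$(K_{7\eta}K^2)^7=I$.*
3. *The projection $P=\mathrm{Id}\oplus0$ onto $U$ is a power of $K_{(10,1)}$.*
4. *For all nonzero $v,v'\in U$, the kernel $v\otimes v'$ is a product of exactly 168 kernels $K_w$ with $w\ne0$.*

*Proof.* (1) The discriminant of $t^2-10t-6$ is 7, a nonsquare. So $\mathbb F_{13}[A]$ is a field with 169 elements, and $A^{14}=\det A=7$. Since 7 has order 12, the order of $A$ is 24 or 168. Order 24 would make $A^2=10A+6$ a scalar, which it is not. Hence the order is 168, and $K^{168}=I$. Moreover, the path signatures $A^jh_1$ run through all nonzero vectors of $U$.

(2) By (6), $K_{7\eta}K^2=\left(\begin{smallmatrix}7&6\\2&0\end{smallmatrix}\right)\oplus1$. The characteristic polynomial $t^2-7t+1$ of this matrix divides $t^7-1$ modulo 13.

(3) By (6), $K_{(10,1)}$ vanishes on $U^\perp$ and has determinant $88\neq0$ on $U$, where it therefore has finite order.

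(4) The matrix $A_{(12,1)}$ has rank one and trace $-46\ne0$. So for all $s\ge1$, the kernel $K_{(12,1)}^sK_{(10,1)}$ is a nonzero multiple of one fixed nonzero $u\otimes u'\in U^{\otimes2}$. As $K$ is a symmetric kernel, $K^iK_{(12,1)}^sK_{(10,1)}K^j$ is a nonzero multiple of $A^iu\otimes A^ju'$. By the proof of (1), we can choose $0\le i,j\le13$ so that these vectors are proportional to $v$ and $v'$. Take $s=167-i-j$, write $K=K_{-\delta}$, and correct the scalar by rescaling one subscript. □

By part 1, a vertex with a suitable pendant path has kernel $K_w$ for any given $w\neq0$. So every product in Lemma 4 is the signature of a tree. We call the tree of part 2 the *identity comb*. It has 21 vertices on the path between its legs.

**Lemma 5.** *Every element of $U^{\otimes m}$ is attainable.*

*Proof.* Attach $P$ to the three legs of a vertex of degree three, and call the resulting signature $\theta\in U^{\otimes3}$. Since $Pf=f(0)\delta+\frac12\langle f,\eta\rangle\eta$, its values are $2,3,6,20$ when $0,1,2,3$ of its arguments are positive. Put $e_1=(1,6)$ and $e_2=(3,4)$. The corresponding values of $e_1^{\otimes3}+e_2^{\otimes3}$ are $28,42,84,280$. Therefore, modulo 13,

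$$\theta=e_1^{\otimes3}+e_2^{\otimes3},\qquad \big(\langle e_i,e_j\rangle\big)=\begin{pmatrix}6&6\\6&10\end{pmatrix}. \tag{8}$$

A network of copies of $\theta$ thus expands as a sum over a *spin* $i\in\{1,2\}$ at each copy. A free leg contributes $e_i$. A pendant path with signature $v$ contributes $\langle e_i,v\rangle$. Since $e_1,e_2$ is a basis, this *field* can be any function of $i$ that is not identically zero. Unused legs are closed with the constant field 1.

Join two copies through a third that carries the field $(\alpha,1)$. By (8), their spins interact through the matrix

$$\alpha\begin{pmatrix}10&10\\10&10\end{pmatrix}+\begin{pmatrix}10&8\\8&9\end{pmatrix}.$$

Three choices of $\alpha$ give

$$\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&-2\\-2&-1\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&0\end{pmatrix}.$$

The first forces equal spins. A chain of copies, with a correcting field, therefore acts as one spin with arbitrarily many legs. Fields rescale rows and columns, so they turn the other two matrices into the indicators of "not both 1" and "not both 2". Imposing both forces unequal spins. Using a negated spin if necessary, we can thus impose "$j=1$ implies $i=\tau$" for either value of $\tau$.

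Take spins $\sigma_1,\dots,\sigma_m$, each with one free leg. Given $\tau\in\{1,2\}^m$ and $\gamma_\tau\in\mathbb F_{13}$, add a spin $j$ with field $(\gamma_\tau-1,1)$, and impose "$j=1$ implies $\sigma_l=\tau_l$" for every $l$. Summing over $j$ gives the factor $1+(\gamma_\tau-1)[\sigma=\tau]$. Doing this for every $\tau$ yields

$$\sum_\sigma\gamma_\sigma\,e_{\sigma_1}\otimes\dots\otimes e_{\sigma_m},$$

which is an arbitrary element of $U^{\otimes m}$. □

**Theorem 6.** *For each $m$, the attainable functions of $m$ variables form a vector space over $\mathbb F_{13}$.*

*Proof.* A *switch* is a path on 168 vertices with a leg at each end and a further *control leg* at every vertex. By Lemma 4, there are pure tensors $\pi_{\rm on},\pi_{\rm off}\in U^{\otimes168}$ which, joined to the control legs, give the kernels $I$ and $Z$.

Let $\Gamma_1,\Gamma_2$ have signatures $F_1,F_2$ in $m$ variables. Insert a switch into every edge and every leg of both. For each $l\le m$, attach the two $l$th legs to a new vertex. Pass the third edge of that vertex through a path with kernel $K^{167}=K^{-1}$, and make it the new $l$th leg.

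Suppose all switches of $\Gamma_1$ are on and all those of $\Gamma_2$ are off. A switch that is off contributes $-1$ and sets the weights on both of its sides to zero. Hence $\Gamma_2$ and its switches contribute the nonzero constant $\gamma_1=\pm2^{|V(\Gamma_2)|}$. Each new vertex contributes $h_3(a,b,0)=K(a,b)$, which $K^{-1}$ cancels. So this setting, a pure tensor $\pi_1$ on all the control legs, gives the signature $\gamma_1F_1$. The opposite setting $\pi_2$ gives $\gamma_2F_2$ with $\gamma_2\ne0$.

Given $\alpha_1,\alpha_2\in\mathbb F_{13}$, Lemma 5 supplies a gadget with signature $\alpha_1\gamma_1^{-1}\pi_1+\alpha_2\gamma_2^{-1}\pi_2$. Join it to the control legs. By linearity, the result has signature $\alpha_1F_1+\alpha_2F_2$. □

## 5 Subcubic strips need not obey linear recurrences

The space $U$ supplies only finite memory. Counters will be stored in the ratio of two weights.

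**Lemma 7.** *The kernel $X=D_2+D_{1/2}$ is attainable.*

*Proof.* By Theorem 6, $D_1=I-Z$ is attainable. Join two vertices by two edges, give each vertex a leg, and insert $D_1$ into both edges and both legs. The signature $Y(a,c)$ vanishes unless $a,c>0$, and then

$$Y(a,c)=4\int_{(0,\infty)^2}h_3(a,s,t)\,h_3(c,s,t)\,d\chi(s,t).$$

By (4), $h_3(a,s,t)$ is a combination of a constant, the indicator of the point $(a,a)$, and the indicators of the six lines

$$s=a,\quad t=a,\quad s=t,\quad s+t=a,\quad s-t=\pm a.$$

Multiply out the integrand. Whether a line for $a$ and a line for $c$ coincide, cross or are disjoint in the open quadrant depends only on the sign of $a-c$. The same is true of the terms involving points, with two exceptions: $(a,a)$ lies on $s+t=c$ when $c=2a$, and $(c,c)$ lies on $s+t=a$ when $a=2c$. Each exception contributes $4\cdot2\cdot(-1)=-8$.

Since $Y$ is symmetric, the remaining terms have the same total for $a<c$ as for $a>c$. Thus

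$$Y=16X+\alpha\,\eta\otimes\eta+\beta D_1 \tag{9}$$

for some constants $\alpha,\beta$. As $16\ne0$ modulo 13, Theorem 6 finishes the proof. □

A *counter machine* has a finite state set $Q$, nonnegative integer counters $k_1,\dots,k_c$, and an output map $o:Q\to\mathbb F_{13}$. At each step it sees its state and the values $\min(k_i,2)$. This *view* determines its next state and a change of $-1$, $0$ or $1$ in each counter, never making a counter negative. The usual deterministic machines with zero tests [10] are special cases.

**Theorem 8.** *Given a counter machine and an initial configuration, let $q_n$ be the state after $n$ steps. One can effectively construct a strip such that every $G_n$ is a connected simple bipartite graph of maximum degree three and*

$$\mathcal B(G_n)\equiv o(q_n)\pmod{13}\qquad\text{for all }n\ge0.$$

*The gadgets $H$ and $R$ do not depend on the initial configuration. The girth can be made to exceed any prescribed constant.*

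*Proof.* Call a linear map attainable if it has an attainable kernel. Such maps are closed under composition, tensor products and linear combinations. They include $I$, $X$, and the trace, whose kernel is $I$. By Lemma 5 they also include integration, and they induce all linear maps between tensor powers of $U$.

*Counters.* For $k\in\mathbb Z$ put $X_k=D_{2^k}+D_{2^{-k}}$. By (5),

$$XX_k=X_{k+1}+X_{k-1},\qquad \operatorname{tr}X_k=-2[k=0],\qquad \iint X_k=4. \tag{10}$$

Since $X_0=2D_1$ and $X_1=X$, every $X_k$ is attainable. Identify a pair of kernels $(f,g)$ with the three-variable function $f\otimes\delta+g\otimes\eta$, and encode the value $k$ by $s_k=(X_k,X_{k+1})$. The maps

$$S_1(f,g)=(g,Xg-f),\qquad S_{-1}(f,g)=(Xf-g,f),\qquad E_0(f,g)=-\tfrac12\operatorname{tr}(f)\,s_0$$

are attainable, as is the identity $S_0$. By (10), $S_\epsilon s_k=s_{k+\epsilon}$ and $E_0s_k=[k=0]s_k$. Put $E_1=S_1E_0S_{-1}$ and $E_2=S_0-E_0-E_1$. Then $E_js_k=[\min(k,2)=j]\,s_k$ for $k\ge0$. The functional $\omega(f,g)=\frac14\iint f$ equals 1 on every $s_k$.

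*Transitions.* Choose linearly independent vectors $u_q$, for $q\in Q$, in a tensor power of $U$. Encode a configuration by $u_q\otimes s_{k_1}\otimes\dots\otimes s_{k_c}$. Let $M_{q'q}$ send $u_q$ to $u_{q'}$ and the other state vectors to zero. If the view $(q,j_1,\dots,j_c)$ prescribes the state $q'$ and the changes $\epsilon_i$, form

$$M_{q'q}\otimes S_{\epsilon_1}E_{j_1}\otimes\dots\otimes S_{\epsilon_c}E_{j_c}.$$

The sum $T$ of these maps over all views is attainable. It sends the code of each configuration to the code of its successor.

Let $L$ attain the initial code and let $H$ attain $T$. Let $R$ attain the tensor product of $u_q\mapsto o(q)$ with $c$ copies of $\omega$. The signature of $G_n$ is then $o(q_n)$.

*The graph conditions.* None of the following changes alters a signature. Insert an identity comb into every edge and leg of $L,H,R$. Every component now has at least seven disjoint pendant paths with signature $7\eta$. While one of the three gadgets is disconnected, choose two such paths in different components and replace them by a single tree with kernel $7\eta\otimes7\eta$, from Lemma 4. This makes $L,H,R$ connected, and hence every $G_n$.

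Finally, fix an odd $j$ and insert $j$ identity combs in series into every edge and every outgoing leg. Each previous edge of $G_n$ becomes a path of even length $21j+1$ with trees attached. So $G_n$ is simple and bipartite, with girth at least $21j+1$. By Lemma 1, its signature is $\mathcal B(G_n)$ modulo 13. Every step of the construction is effective. □

To exclude differential equations we use a gap criterion. We recall a version modulo 2 from work of Garrabrant and Pak, and include a proof for completeness.

**Lemma 9.** *Let $n_1<n_2<\cdots$ be positive integers with $n_{k+1}/n_k\to\infty$. Suppose every residue class modulo every power of 13 contains infinitely many $n_k$. If $F\in\mathbb Z[[z]]$ and $F\equiv\sum_kz^{n_k}\pmod{13}$, then $F$ is not differentially algebraic.*

*Proof.* Write $F=\sum a_nz^n$ and $F_j=z^jF^{(j)}/j!=\sum_n\binom nj a_nz^n$. An algebraic differential equation gives a nonzero polynomial relation among $z,F_0,\dots,F_{\mu-1}$ for some $\mu=13^s$. The conditions on the coefficients of this relation are linear over $\mathbb Q$. We may therefore take them to be coprime integers, so that the relation stays nonzero modulo 13.

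For $0\le r<\mu$, put $W_r=\sum_{n_k\equiv r\ (\mathrm{mod}\ \mu)}z^{n_k}$. Lucas's theorem gives $F_j\equiv\sum_r\binom rjW_r$ for $j<\mu$. This substitution is unitriangular. Hence $\Psi(z,W_0,\dots,W_{\mu-1})=0$ for a nonzero polynomial $\Psi$ over $\mathbb F_{13}$.

Truncate all the $W_r$ after degree $n_k$ and substitute them in $\Psi$. The result has degree $O(n_k)$ and is divisible by $z^{n_{k+1}}$, so it vanishes for large $k$.

On the other hand, the degrees of the truncations are distinct terms of the sequence $(n_i)$, and all tend to infinity with $k$. List them in increasing order together with $\deg z=1$. All consecutive ratios in this list tend to infinity. For large $k$, distinct monomials of $\Psi$ therefore give distinct degrees in $z$, and the result cannot vanish. □

**Corollary 10.** *Among strips of connected simple bipartite graphs of maximum degree three, the following hold.*

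1. *For some strip, $\sum_n\mathcal B(G_n)z^n$ is not differentially algebraic. In particular, its counts satisfy no linear recurrence with polynomial coefficients.*
2. *For some fixed $H$ and $R$, no algorithm decides from $L$ whether 13 divides $\mathcal B(G_n)$ for every $n$.*

*Proof.* (1) Put $n_k=\sum_{j=1}^k(j!+1)$. Then $n_{k+1}/n_k\to\infty$, and $n_k-k$ is eventually constant modulo any integer. By Theorem 8 and Lemma 9, it suffices to find a machine with output 1 at the times $n_k$ and output 0 otherwise.

A *dial* of length $\ell$ is a pair of counters, starting at $(\ell,0)$ with the first one active. A tick moves one unit out of the active counter into the other. The tick that empties the active counter *rings* the dial and exchanges the two roles. The machine recognizes this tick because it sees the value 1. The dial rings once every $\ell$ ticks.

Stage $k\ge1$ begins with a fast dial of length $(k-1)!$, a slow dial of length $k$, a fresh pair of empty counters, and a discarded pair with sum at most $k!$. At each step the machine does four things:

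- it ticks the fast dial;
- it ticks the slow dial if the fast one rings;
- it increments the first fresh counter;
- it decrements each nonzero discarded counter.

The slow dial rings at step $k!$. One further step increments its active counter and enters a state with output 1. The fresh pair becomes the fast dial, the old fast dial is discarded, and the emptied pair becomes fresh. Stage $k+1$ then begins. All other states have output 0. Stage $k$ takes $k!+1$ steps, as required.

(2) There is a counter machine for which halting from a given configuration is undecidable [10, Chapter 14]. Make its halting state absorbing with output 1, give all other states output 0, and apply Theorem 8. □

## 6 Consistency checks and scope

The calculus of Section 2 reproduces the values in [4], which were found by a different method. A leaf has signature $h_1=(2,3)$, and $\langle h_1,h_1\rangle=14$ is the count for one edge. The three-leaf star gives $\langle h_1,A_{h_1}h_1\rangle=3224$. The two seven-vertex trees of [4, Section 4] give

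$$\langle A^3h_1,A_{h_1}h_1\rangle=3707552,\qquad \langle A^2h_1,A_{h_1}Ah_1\rangle=3610352.$$

When $\Gamma$ is a single vertex, $A_\Gamma=A$ and $\rho^n=c_n=2^n$. Formula (7) then reduces to the cycle formula in (2).

The coefficient 16 in (9) was computed over the integers and has a combinatorial check. Take a four-cycle with legs at opposite vertices $u,v$. Since $K-2D_1\in U^{\otimes2}$, equation (9) gives $\phi_2=2^2\cdot16$, so 32 tuples should have intervals with left endpoint 2. Let $u$ compute any of the eight threshold functions essential in exactly its two cycle inputs. Let each vertex of degree two copy or negate $v$, and let $v$ copy its leg. These $8\cdot2\cdot2=32$ tuples are realizable exactly when the leg weight at $v$ exceeds twice the leg weight at $u$.

We prove the simulation only modulo 13, which suffices for Corollary 10. The gadgets are very large and are not asserted to be planar. The results do not classify particular strips such as ladders or grids, and the undecidability statement concerns divisibility, not exact equality of counts. No proof relies on a computer calculation, and no computer verification is claimed.
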